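# A Short Convergence Proof for a Gradient Algorithm for the Minimum-Norm Solution of the Split Feasibility Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Qu and Liu proved that, under four conditions on its parameters, a regularized gradient algorithm converges to the minimum-norm solution of a solvable split feasibility problem. We give a short proof of their theorem. It combines one expansion of a squared distance with the fact that the residual is bounded away from zero on a closed ball containing no solution. The proof uses no regularized minimizers, no Lipschitz estimate for the gradient and no prior bound on the iterates. It requires only that the regularization parameters tend to zero, that the step sizes eventually lie below an explicit constant, and that their products have a divergent sum.

**Key words:** *split feasibility problem, minimum-norm solution, Tikhonov regularization, gradient algorithm*

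**Mathematics Subject Classification:** *90C25, 90C30, 65K05*

## 1 Introduction

Given nonempty closed convex sets $C\subseteq\Re^N$, $Q\subseteq\Re^M$ and a matrix $A\in\Re^{M\times N}$, the split feasibility problem (SFP) asks for a point $x$ such that

$$x\in C\quad\text{and}\quad Ax\in Q. \tag{1.1}$$

The problem goes back to Censor and Elfving [3], and a standard method for it is Byrne's CQ algorithm [2]. Xu [10] added a vanishing Tikhonov term to that method in order to select the solution of least norm. Qu and Liu [8] studied an unconstrained version based on the functions

$$f(x)=\tfrac12\|x-P_C(x)\|^2+\tfrac12\|Ax-P_Q(Ax)\|^2,\qquad f_\alpha(x)=f(x)+\tfrac12\alpha\|x\|^2, \tag{1.2}$$

where $P_C,P_Q$ are the Euclidean projections and $\alpha>0$. Their main result [8, Theorem 3.3], restated as Corollary 3.3 below, gives conditions under which gradient steps on $f_{\alpha_k}$ converge to the minimum-norm solution. They first prove that the minimizer $x_\alpha$ of $f_\alpha$ converges as $\alpha\to0$. They then show that the iterates follow the moving point $x_{\alpha_k}$, which requires the parameters to vary slowly.

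More direct arguments are known. For the continuous gradient flow, Cominetti, Peypouquet and Sorin [4] estimate the distance to the minimum-norm solution itself. May [7], whose work is closest to ours, carried this idea over to the gradient projection algorithm and removed the slow-variation condition for decreasing $\{\alpha_k\}$. His proof treats general smooth convex objectives. It uses the descent lemma for Lipschitz gradients, the summability of the squared increments, and a cluster-point argument for the regularized minimizers. Another approach, due to Maingé [6], first bounds the iterates. It then studies their cluster points in two cases, according to whether the distance to the solution is eventually monotone.

We follow [4, 7] in estimating the distance to the minimum-norm solution. Our simplification is to bound the error term of this estimate uniformly over the whole space, directly from the definition of that solution. Nothing then has to be proved beforehand about the iterates or about $x_\alpha$, and $\{\alpha_k\}$ need not be monotone. The individual tools are familiar. Inequalities like those of Lemma 2.1 are common in work on the SFP (see, e.g., [5]), the compactness observation is the one behind classical penalty methods, and the closing product estimate is the usual proof of the sequence lemma in [9].

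Section 2 records two elementary inequalities, Section 3 proves the convergence theorem, and Section 4 concludes.

## 2 Preliminaries

We use the following textbook facts [1]. For a nonempty closed convex set $\Omega$, the nearest point $P_\Omega(x)$ exists, is unique, and satisfies

$$\langle x-P_\Omega(x),\,P_\Omega(x)-y\rangle\ge0\qquad\text{for all } y\in\Omega. \tag{2.1}$$

Moreover, $\frac12\|x-P_\Omega(x)\|^2$ is differentiable with gradient $x-P_\Omega(x)$. Hence

$$\nabla f(x)=x-P_C(x)+A^T\big(Ax-P_Q(Ax)\big).$$

The function $f$ is continuous and nonnegative, and its zeros are exactly the solutions of (1.1). We assume throughout that a solution exists. The solution set is closed and convex, so it has a unique element of least norm, which we call $z$. Put $L=1+\|A\|^2$.

**Lemma 2.1.** *For every $x\in\Re^N$,*

$$\langle\nabla f(x),x-z\rangle\ge2f(x)\qquad\text{and}\qquad\|\nabla f(x)\|^2\le2Lf(x).$$

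*Proof.* Let $u=x-P_C(x)$ and $v=Ax-P_Q(Ax)$, so that $\nabla f(x)=u+A^Tv$ and $2f(x)=\|u\|^2+\|v\|^2$. Since $z\in C$ and $Az\in Q$, (2.1) gives

$$\langle u,x-z\rangle\ge\|u\|^2,\qquad\langle v,Ax-Az\rangle\ge\|v\|^2.$$

Their sum is the first inequality. The second follows from the Cauchy–Schwarz inequality:

$$\|u+A^Tv\|^2\le(\|u\|+\|A\|\|v\|)^2\le L(\|u\|^2+\|v\|^2).\qquad\square$$

## 3 The gradient algorithm and its convergence

We consider the iteration of [8] with arbitrary positive parameters $\alpha_k$ and $\gamma_k$.

**Algorithm 3.1.** Starting from $x^0\in\Re^N$, set

$$x^{k+1}=x^k-\gamma_k\nabla f_{\alpha_k}(x^k)=x^k-\gamma_k\nabla f(x^k)-\alpha_k\gamma_kx^k,\qquad k\ge0.$$

**Theorem 3.2.** *Suppose that the SFP has a solution and that*

$$\gamma_k\le\frac1{2L}\ \text{ for all large }k,\qquad\alpha_k\to0,\qquad\sum_{k=0}^\infty\alpha_k\gamma_k=\infty.$$

*Then, for every $x^0$, the iterates of Algorithm 3.1 converge to the minimum-norm solution $z$.*

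*Proof.* Put $d_k=\|x^k-z\|^2$ and $t_k=\alpha_k\gamma_k$, and note that $t_k\to0$. We expand $d_{k+1}$ and apply Lemma 2.1, the identity $2\langle x^k,x^k-z\rangle=d_k+\|x^k\|^2-\|z\|^2$, and the inequality $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. Whenever $\gamma_k\le1/(2L)$, this gives

$$\begin{aligned}
d_{k+1}&=d_k-2\gamma_k\langle\nabla f(x^k),x^k-z\rangle-2t_k\langle x^k,x^k-z\rangle+\|\gamma_k\nabla f(x^k)+t_kx^k\|^2\\
&\le d_k-4\gamma_kf(x^k)-t_k\big(d_k+\|x^k\|^2-\|z\|^2\big)+4L\gamma_k^2f(x^k)+2t_k^2\|x^k\|^2\\
&\le(1-t_k)d_k+t_k\Big[\|z\|^2-(1-2t_k)\|x^k\|^2-\frac{2f(x^k)}{\alpha_k}\Big].
\end{aligned}\tag{3.1}$$

Fix $\varepsilon>0$. The set

$$B=\{x:\|x\|^2\le\|z\|^2-\varepsilon\}$$

is compact (possibly empty), and it contains no solution because $z$ has least norm. Hence there is $m>0$ such that $f\ge m$ on $B$. Choose $K$ so that, for all $k\ge K$, (3.1) holds and

$$2t_k\le1,\qquad2t_k\|z\|^2\le\varepsilon,\qquad\alpha_k\|z\|^2\le2m.$$

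For such $k$, the bracket in (3.1) is at most $2\varepsilon$, wherever $x^k$ lies:

- if $x^k\in B$, it is at most $\|z\|^2-2m/\alpha_k\le0$;
- if $x^k\notin B$, it is at most $\|z\|^2-(1-2t_k)(\|z\|^2-\varepsilon)\le2t_k\|z\|^2+\varepsilon\le2\varepsilon$.

Thus $d_{k+1}-2\varepsilon\le(1-t_k)(d_k-2\varepsilon)$ for $k\ge K$. Since $0\le1-t_k\le e^{-t_k}$, we obtain

$$d_n\le2\varepsilon+d_K\exp\Big(-\sum_{k=K}^{n-1}t_k\Big),\qquad n>K.$$

The sum diverges, so $\limsup_n d_n\le2\varepsilon$. As $\varepsilon$ was arbitrary, $x^n\to z$. $\square$

The theorem of Qu and Liu is a special case.

**Corollary 3.3** ([8, Theorem 3.3])**.** *Suppose that the SFP has a solution and that*

(i) $0<\gamma_k<\alpha_k/(1+\|A\|^2+\alpha_k)^2$;

(ii) $\alpha_k\to0$ *and* $\gamma_k\to0$;

(iii) $\sum_{k=0}^\infty\alpha_k\gamma_k=\infty$;

(iv) $(|\gamma_{k+1}-\gamma_k|+\gamma_k|\alpha_{k+1}-\alpha_k|)/(\alpha_{k+1}\gamma_{k+1})^2\to0$.

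*Then, for every $x^0$, the iterates of Algorithm 3.1 converge to the minimum-norm solution.*

*Proof.* The parameters are positive by (i), and (ii) and (iii) give the hypotheses of Theorem 3.2. $\square$

Neither condition (iv) nor the upper bound in (i) is needed once the parameters are positive. The next two remarks are not part of the proof. They describe what else the argument gives.

**Remark 3.4.** The convergence of the regularized minimizers [8, Theorem 2.10] follows from the same two cases. Take the inner product of $\nabla f(x_\alpha)+\alpha x_\alpha=0$ with $2(x_\alpha-z)/\alpha$. Lemma 2.1 gives

$$\|x_\alpha-z\|^2\le\|z\|^2-\|x_\alpha\|^2-\frac{4f(x_\alpha)}{\alpha}.$$

As soon as $\alpha\|z\|^2\le4m$, the right side is at most $\varepsilon$, whether or not $x_\alpha\in B$.

**Remark 3.5.** Theorem 3.2 also holds, with convergence in norm, when $C$ and $Q$ lie in real Hilbert spaces and $A$ is a bounded linear operator. Finite dimension was used only to find $m$. In a Hilbert space, $B$ is weakly compact, and the continuous convex function $f$ is weakly lower semicontinuous. So $f$ again attains a positive minimum on $B$ whenever $B$ is nonempty.

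## 4 Conclusions

We have proved the convergence theorem of [8], under weaker conditions on the parameters, from the single estimate (3.1). Its error term is controlled by the residual inside a ball slightly smaller than the one that reaches the solution set, and by the norm outside that ball. This replaces both the analysis of the regularization path and the estimates needed to follow it.
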